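# A Reduced Semidefinite and Second-Order Cone Formulation of Asymptotically Optimal Size for the Hankel Matrix Approximation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alshahrani and Al-Homidan wrote the nearest positive semidefinite Hankel matrix problem of order $n$ as a conic program with $2n$ variables. We show that $(8/\pi^2+o(1))L\log(n/L)$ variables determine its optimal value to within $\varepsilon$ times the norm of the data, where $L=\log(1/\varepsilon)$, provided $\log\log n=o(L)$ and $L=o(n)$. In this range no formulation with a data-independent affine parametrization achieves a smaller constant. In real arithmetic, for every $\varepsilon\le1/2$, the reduction gives a deterministic method of nearly linear cost and a randomized method of polylogarithmic cost. Both return an exactly positive semidefinite Hankel matrix.

**Keywords:** *Hankel matrix; semidefinite programming; Zolotarev function; Gauss quadrature; interior-point method.*

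**Mathematics Subject Classification:** 90C22, 15B05, 41A20, 65Y20.

## 1 Introduction

Covariance and moment data in signal processing, control and lattice field theory should often form a positive semidefinite Hankel matrix. Noise destroys this property, and one restores it by projection [1, 3].

The opening article of *Nonlinear Dynamics and Systems Theory* 6(3), by Alshahrani and Al-Homidan [3], gives five conic formulations of this projection; see also [2]. Its main result is a reduction to linear size. The smallest formulations, SQQ and SQH, have $2n$ variables, a semidefinite block of order $n+1$ and a second-order cone of dimension $2n$. Later interior-point methods for moment and sum-of-squares cones [8, 10] have cheaper iterations, but they still work at order $n$.

The closest work on reducing the order concerns low rank. Beckermann and Townsend [4] used Zolotarev functions to show that positive semidefinite Hankel matrices have numerical rank $O(\log n\log(1/\varepsilon))$. Given the entries of $H+E$, with $H$ positive semidefinite Hankel, Kapralov, Musco and Sheth [9] compute in polylogarithmic time a Hankel matrix of that rank within $C\|E\|+\varepsilon\|H\|$ of $H$. Their output need not be positive semidefinite, and they ask whether it can be made so. Neither result computes the projection.

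We replace the whole cone of order $n$ by a linear image of the same cone of a much smaller order $r$. This gives three results.

1. Formulation SQH can be replaced by one of the same shape with $r$ in place of $n$, at a cost of $\varepsilon\|F\|$ in the objective, where $F$ is the data matrix (Theorem 3.1).
2. Under condition (1.3) below, $r=(4/\pi^2+o(1))L\log(n/L)$ suffices. The resulting number of variables is asymptotically optimal among affine formulations (Corollary 3.1 and Theorem 3.2).
3. In real arithmetic, the projection can be approximated deterministically in nearly linear time, or by sampling in polylogarithmic time (Theorem 4.1). The sampling method answers the question in [9].

Some loss of accuracy is unavoidable. The cone spans a space of dimension $2n-1$, so an exact affine formulation needs that many variables.

We now fix the notation. Let $n\ge2$, $N=2n-2$ and $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$. Write $H_s(y)=[y_{i+j}]_{i,j=0}^{s-1}$, and let $\mathcal K$ be the cone of positive semidefinite Hankel matrices of order $n$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. Given $F\in\mathbb R^{n\times n}$, the problem is

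$$\text{minimize } \|F-H\|\quad\text{subject to } H\in\mathcal K. \tag{1.1}$$

Its solution is $H^*$ and its optimal value is $d(F)$.

The projection $P$ onto a closed convex cone $\mathcal C$ is nonexpansive and satisfies $\|PX\|\le\|X\|$. For $Y\in\mathcal C$ we have $\|Y-PX\|^2\le\|X-Y\|^2-\|X-PX\|^2$. Hence, for $0\le a\le1$,

$$\|X-Y\|\le\|X-PX\|+a\|X\|\ \Longrightarrow\ \|Y-PX\|\le\sqrt{3a}\,\|X\|. \tag{1.2}$$

Throughout, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$. The sharp asymptotic statements assume

$$n\to\infty,\qquad \log\log n=o(L),\qquad L=o(n). \tag{1.3}$$

This includes $\varepsilon=n^{-c}$ for every $c>0$.

Section 2 constructs the reduction. Section 3 gives the new formulation and the lower bound. Section 4 treats complexity, and Section 5 contains the conclusions.

## 2 The Rational Interpolation Method

For a monic polynomial $q$ of degree $2s-2$ that is positive on $\mathbb R$, put
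$$v_q(x)=(1,x,\dots,x^{2s-2})^T/q(x).$$
This function is continuous on $\bar{\mathbb R}$. The following lemma is the classical Gauss rule [7], in its rational form [6].

**Lemma 2.1** *$H_s(y)\succeq0$ if and only if $y=\sum_{i=1}^s\omega_iv_q(\xi_i)$ for some $\omega_i\ge0$ and $\xi_i\in\bar{\mathbb R}$.*

**Proof** Sufficiency is clear. If $H_s(y)\succ0$, set $y_{2s-1}=0$, take the Cholesky factorization $H_s(y)=CC^T$, and diagonalize
$$C^{-1}[y_{i+j+1}]C^{-T}=Q\,\mathrm{diag}(\xi_i)\,Q^T.$$
The Gauss rule gives $y_j=y_0\sum_iQ_{0i}^2\xi_i^j$ for $j\le2s-1$. Take $\omega_i=y_0Q_{0i}^2q(\xi_i)$.

The singular case follows by a limit. Indeed, $\bar{\mathbb R}$ is compact, and $\sum_i\omega_i=\sum_jq_jy_j$ stays bounded, where the $q_j$ are the coefficients of $q$. □

Let $u(x)=(1,x,\dots,x^{n-1})^T$ and
$$G(x)=\frac{u(x)u(x)^T}{1+x^N},\qquad x\in\bar{\mathbb R}.$$
By Lemma 2.1, $\mathcal K$ consists of the finite sums $H=\sum_i\omega_iG(\xi_i)$ with $\omega_i\ge0$. The entries of $G(x)$ have modulus at most 1, and its first and last diagonal entries add up to 1. Thus

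$$\|G(x)\|=\operatorname{tr}G(x)\le n,\qquad \sum_i\omega_i\le2\|H\|. \tag{2.1}$$

We use the following form of Zolotarev's theorem; see [4, Section 3] and [12]. For $0<\lambda<1$ and $k\ge1$ there are distinct $z_1,\dots,z_k\in(\lambda,1/\lambda)$, with $z_jz_{k+1-j}=1$, such that

$$S(w)=\prod_{j=1}^k\frac{w-z_j}{w+z_j}\quad\text{satisfies}\quad\max_{\lambda\le w\le1/\lambda}S(w)^2\le4\exp\Big(-\frac{\pi^2k}{\log(4/\lambda^2)}\Big). \tag{2.2}$$

The $z_j$ are explicit values of the Jacobi function dn. If $k$ is a power of two, they can be computed with $O(k)$ arithmetic operations and square roots [12].

Fix an integer $M\ge0$ with $2M+2\le n$, and an even integer $k\ge2$. Put

$$m=k+2M,\qquad r=m+1,\qquad\Lambda=\log\frac{3n}{2M+1},\qquad Z=4e^{-\pi^2k/(4\Lambda)}. \tag{2.3}$$

Separating the real line from the roots of $-1$ by a Zolotarev function is an idea from [4]. In the next lemma we also place poles exactly at the roots nearest to $\pm1$. This is what replaces $\log n$ by $\log(n/L)$.

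**Lemma 2.2** *There is a real rational function $\rho=p/q$, with $\deg p=\deg q=2m$, that has the following properties.*

1. *The zeros of $p$ are real and simple.*
2. *$q(x)=\prod_{j=1}^m(x^2-2\gamma_jx+1)$, with real $\gamma_j$ and $|\gamma_j|\le1-(3n)^{-2}$.*
3. *$|\rho(x)/\rho(\zeta)|\le Z$ whenever $x\in\bar{\mathbb R}$ and $\zeta^N=-1$. The quotient is zero if $\zeta$ is a pole.*

**Proof** The map $\tau(x)=((1-x)/(1+x))^2$ sends $\bar{\mathbb R}$ to $[0,\infty]$. It sends the roots of $\zeta^N=-1$ to the points $-b_j$, where
$$b_j=\tan^2\frac{(2j-1)\pi}{2N},\qquad1\le j\le n-1.$$
The $b_j$ increase, and $b_{n-j}=1/b_j$.

Set $\lambda=2(2M+1)^2/(9n^2)$. Then $\log(4/\lambda^2)=4\Lambda$ and $b_{M+1}\ge((2M+1)\pi/(4n))^2\ge2\lambda$.

The map $w(\tau)=(\tau+\lambda)/(\lambda\tau+1)$ sends $[0,\infty]$ onto $[\lambda,1/\lambda]$. It sends $[-1/(2\lambda),-2\lambda]$ into $[-1/\lambda,-\lambda]$. Since $S(-w)=1/S(w)$, (2.2) gives
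$$|S(w(\tau))|\le\sqrt Z\quad(\tau\in[0,\infty]),\qquad|S(w(-b_i))|\ge1/\sqrt Z\quad(M<i<n-M).$$
The poles of $S\circ w$ lie in $[-1/\lambda,-\lambda]$. Its zeros are distinct and positive, and none equals 1 because $k$ is even.

Define
$$R(\tau)=S(w(\tau))\prod_{j=1}^M\frac{\tau-a_j}{\tau+b_j}\cdot\frac{1-a_j\tau}{1+b_j\tau},$$
choosing $a_j\in(0,b_j)$ so that all zeros of $R$ are distinct. Note that $b_j<1$ for $j\le M$. Each new factor has modulus at most 1 on $[0,\infty]$, and at least 1 at $-b_i$ for $M<i<n-M$. The other points $-b_i$ are poles of $R$. Hence $\rho=R\circ\tau$ satisfies property 3.

Each zero of $R$ lies in $(0,\infty)\setminus\{1\}$ and gives two distinct finite real zeros of $\rho$. Each pole $-c$ gives a factor $x^2-2\gamma x+1$ with $\gamma=(1-c)/(1+c)$. Finally,
$$1-|\gamma|\ge\min(c,1/c)\ge\min(\lambda,b_1)\ge(3n)^{-2}.\qquad\square$$

Let $x_1,\dots,x_{2m}$ be the zeros of $p$, and let $x_0=\infty$. Interpolation at these points from the space $\{f/q:\deg f\le2m\}$ has a unique solution. Denote its Lagrange basis by $\varphi_0,\dots,\varphi_{2m}$. Interpolation of this kind is a known tool for analytic kernels; see [13].

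**Definition 2.1** Let $\mathcal V=\operatorname{span}\{G(x_0),\dots,G(x_{2m})\}$. Let $A:\mathbb R^{2r-1}\to\mathcal V$ be the linear map determined by
$$Av_q(x)=\sum_{i=0}^{2m}\varphi_i(x)G(x_i).$$

Every matrix in $\mathcal V$ is Hankel and has rank less than $2r$. From now on, $\eta$ is a number satisfying

$$8rZ\le\eta\le1/3. \tag{2.4}$$

**Theorem 2.1** *Assume (2.4). Let $H=\sum_i\omega_iG(\xi_i)$ and $y=\sum_i\omega_iv_q(\xi_i)$ be finite sums with $\omega_i\ge0$. Then*
$$\|H-Ay\|\le\eta\|H\|,\qquad\text{and hence}\qquad\|H\|\le2\|Ay\|.$$

**Proof** Partial fractions give
$$G(x)=G(\infty)+\frac1N\sum_{\zeta^N=-1}\frac{\zeta}{\zeta-x}\,u(\zeta)u(\zeta)^T.$$
The interpolation reproduces constants. The interpolant of $1/(\zeta-x)$ is $(1-\rho(x)/\rho(\zeta))/(\zeta-x)$, since this function belongs to the complexified space and has the right values at every $x_i$. Therefore
$$E(x):=G(x)-Av_q(x)=\frac1N\sum_\zeta\frac{\rho(x)}{\rho(\zeta)}\,\frac{\zeta}{\zeta-x}\,u(\zeta)u(\zeta)^T.$$

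Since $n\le N$, the matrix with columns $u(\zeta)/\sqrt N$ has orthonormal rows. Thus $\|E(x)\|_2\le Z\max_\zeta|\zeta-x|^{-1}$. For real $x$,
$$\frac{1+x^N}{|\zeta-x|}=\Big|\frac{x^N-\zeta^N}{x-\zeta}\Big|\le\sum_{j=0}^{N-1}|x|^j\le2\sum_{j=0}^{n-1}x^{2j}.$$
Hence $\|E(x)\|_2\le2Z\operatorname{tr}G(x)$. This also holds at infinity, where $E$ vanishes.

The rank of $E(x)$ is at most $2r$. Summing over the nodes $\xi_i$, we obtain
$$\|H-Ay\|\le2\sqrt{2r}\,Z\operatorname{tr}H,\qquad|\operatorname{tr}(H-Ay)|\le4rZ\operatorname{tr}H. \tag{2.5}$$

It remains to bound the trace. As $Ay$ has rank less than $2r$, (2.5) gives
$$\operatorname{tr}H\le\sqrt{2r}\,\|Ay\|+4rZ\operatorname{tr}H\le\sqrt{2r}\,\|H\|+8rZ\operatorname{tr}H.$$
So $\operatorname{tr}H\le2\sqrt{2r}\,\|H\|$, and the first inequality in (2.5) yields $\|H-Ay\|\le8rZ\|H\|$. □

## 3 Reduced Semidefinite and Second-Order Cone Approach

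### 3.1 Formulation VI (SQR)

Let $\Pi$ be the orthogonal projection onto $\mathcal V$. In an orthonormal basis of $\mathcal V$, let $c$ represent $\Pi F$ and let the matrix $B$ represent $A$. Then
$$\|F-Ay\|^2=\|c-By\|_2^2+\|F-\Pi F\|^2.$$
Continuing the numbering of [3], we minimize $\|F-Ay\|$ over $H_r(y)\succeq0$ by solving

$$(SQR)\qquad\text{minimize } t\quad\text{subject to}\quad\begin{bmatrix}t&0\\0&H_r(y)\end{bmatrix}\succeq0,\qquad\|c-By\|_2\le t.$$

This program has $2r$ variables, a semidefinite block of order $r+1$, and a second-order cone of dimension at most $2r$. Only $c$ depends on the data.

Put $\tilde{\mathcal K}=\{Ay:H_r(y)\succeq0\}$. By Lemma 2.1, (2.1) and Theorem 2.1, $\|y\|_2$ is bounded by a constant times $\|Ay\|$ whenever $H_r(y)\succeq0$. Hence $\tilde{\mathcal K}$ is closed and SQR has a solution. We write $\tilde P$ for the projection onto $\tilde{\mathcal K}$.

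**Theorem 3.1** *Assume (2.4), and let $y^*$ solve SQR. Write $y^*=\sum_{i=1}^r\omega_iv_q(\xi_i)$ as in Lemma 2.1, and put $\hat H=\sum_{i=1}^r\omega_iG(\xi_i)$. Then $\hat H$ is a positive semidefinite Hankel matrix of rank at most $r$, and*
$$\|F-Ay^*\|\le d(F)+\eta\|F\|,\qquad\|F-\hat H\|\le d(F)+3\eta\|F\|,\qquad\|\hat H-H^*\|\le3\sqrt\eta\,\|F\|.$$

**Proof** Applying Theorem 2.1 to a representation of $H^*$ gives a point of $\tilde{\mathcal K}$ within $\eta\|H^*\|\le\eta\|F\|$ of $H^*$. This proves the first inequality.

Next, $Ay^*=\tilde PF$ has norm at most $\|F\|$. Theorem 2.1 gives
$$\|\hat H-Ay^*\|\le\eta\|\hat H\|\le2\eta\|F\|,$$
which proves the second inequality. The third follows from (1.2). □

The proof also shows that

$$\|\tilde PF-H^*\|\le5\sqrt\eta\,\|F\|. \tag{3.1}$$

**Corollary 3.1** *The parameters can be chosen so that (2.4) holds with $\eta=\varepsilon/3$, and hence $\|F-\hat H\|\le d(F)+\varepsilon\|F\|$ for every $F$, with the following sizes.*

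1. *For all $n\ge2$ and $\varepsilon\le1/2$, we may take $M=0$, $k$ a power of two, and $r=O(\log n\,(L+\log\log3n))$.*
2. *Under (1.3), we may take $r=(4/\pi^2+o(1))L\log(n/L)$.*

**Proof** The requirement is

$$96\,r\,e^{-\pi^2k/(4\Lambda)}\le\varepsilon. \tag{3.2}$$

For $M=0$ it holds whenever $k\ge C\Lambda(L+\log\Lambda)$, with an absolute constant $C$. This proves part 1.

For part 2, take $M=\lceil L\rceil$. Then $\Lambda=\log(n/L)+O(1)\to\infty$ and $\log(L\Lambda)=o(L)$. Let $k$ be the least even integer with
$$k\ge(4/\pi^2)\Lambda\,(L+2\log(L\Lambda)).$$
Then $r=k+2M+1$ has the stated size. The left side of (3.2) is $O(\varepsilon/(L\Lambda))$, so (3.2) eventually holds. □

Table 3.1 lists parameters that satisfy (3.2) for $\varepsilon=10^{-8}$ and $M=5$.

| $n$ | $k$ | $r$ | Variables in SQH | Variables in SQR |
|---|---|---|---|---|
| $400$ | 52 | 63 | 800 | 126 |
| $10^4$ | 90 | 101 | 20 000 | 202 |
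| $10^6$ | 144 | 155 | 2 000 000 | 310 |

**Table 3.1:** Problem dimensions guaranteed by Theorem 3.1.

### 3.2 Optimality of the dimension

**Definition 3.1** An *affine $\varepsilon$-formulation with $D$ variables* consists of a set $\mathcal C\subset\mathbb R^D$ and an affine map $\mathcal A:\mathbb R^D\to\mathbb R^{n\times n}$, both independent of $F$, such that
$$\inf_{y\in\mathcal C}\|F-\mathcal Ay\|\le d(F)+\varepsilon\|F\|\quad\text{for all }F.$$

The set $\mathcal C$ is arbitrary. Leaving out the variable $t$, all formulations in [3] are of this kind with $D=2n-1$, and SQR is of this kind with $D=2r-1$.

**Theorem 3.2** *Under (1.3), the least number of variables in an affine $\varepsilon$-formulation is*
$$\Big(\frac8{\pi^2}+o(1)\Big)L\log\frac nL.$$

**Proof** Corollary 3.1 gives the upper bound. For the lower bound, let $\mathcal W$ be the linear span of the range of $\mathcal A$. Then $\dim\mathcal W\le D+1$, and every $H\in\mathcal K$ lies within $\varepsilon\|H\|$ of $\mathcal W$. We construct many matrices in $\mathcal K$ that are far from linearly dependent.

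Put
$$\Delta=\frac{\pi^2}{4L},\qquad J=\Big\lfloor\frac1{2\Delta}\log\frac n{12L}\Big\rfloor,\qquad\xi_j=\tanh(j\Delta)\quad(|j|\le J).$$
Since $1-\tanh s\ge e^{-2s}$ for $s\ge0$, we have $|\xi_j|\le1-12L/n$. Thus $|\xi_j|^{\lfloor n/2\rfloor}\le\varepsilon^4$.

Let $f_j=(1-\xi_j^2)^{1/2}u(\xi_j)$, and let $g_j$ be $f_j$ with its entries reversed. The matrices $f_jf_j^T$ and $g_jg_j^T$ belong to $\mathcal K$ and have norm at most 1. Their number is
$$P=4J+2=(8/\pi^2+o(1))L\log(n/L).$$

Summing a geometric series gives
$$f_i^Tf_j=g_i^Tg_j=\operatorname{sech}((i-j)\Delta)\,\big(1-(\xi_i\xi_j)^n\big).$$
The part of $f_j$ with indices at least $\lfloor n/2\rfloor$ has norm at most $\varepsilon^4$. Splitting $f_i^Tg_j$ at that index gives $|f_i^Tg_j|\le2\varepsilon^4$. Consequently, the Gram matrix $\Gamma$ of the $P$ matrices differs entrywise by at most $4\varepsilon^8$ from $\operatorname{diag}(T,T)$, where
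$$T=[\operatorname{sech}^2((i-j)\Delta)]_{i,j}.$$

The Fourier transform of $\operatorname{sech}^2$ is $\Phi(\omega)=\pi\omega/\sinh(\pi\omega/2)$. It is positive, even, and decreasing for $\omega\ge0$. By Poisson summation, the symbol of the Toeplitz matrix $T$ at $|\theta|\le\pi$ is
$$\frac1\Delta\sum_{l\in\mathbb Z}\Phi\Big(\frac{\theta+2\pi l}\Delta\Big)\ge\frac1\Delta\Phi\Big(\frac\pi\Delta\Big)\ge\frac{32}{\pi^2}L^2\varepsilon^2.$$
By (1.3), $P=e^{o(L)}$, so eventually $4P\varepsilon^8\le L^2\varepsilon^2$. Hence $\Gamma\succeq2L^2\varepsilon^2I$.

By the Eckart–Young theorem, the squared distances of the $P$ matrices from $\mathcal W$ add up to at least $2L^2\varepsilon^2(P-D-1)$. They also add up to at most $P\varepsilon^2$. Therefore $D+1\ge P(1-1/(2L^2))$. □

## 4 Complexity Results

We count arithmetic operations, comparisons, square roots and uniform random draws of real numbers. As is customary, the single symmetric eigenvalue problem of order $r$ in Lemma 2.1 is charged $O(r^3)$ operations.

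In this section $M=0$ and $k$ is a power of two. For finite $x,x'$,
$$G(x)\bullet G(x')=\frac{\big(\sum_{j<n}(xx')^j\big)^2}{(1+x^N)(1+x'^N)},$$
where $\bullet$ is the trace inner product. This takes $O(\log n)$ operations to evaluate, as do the products involving $G(\infty)$. Hence the matrix $B$ and an orthonormal basis of $\mathcal V$, expressed in terms of the $G(x_i)$, can be computed in $(r\log n)^{O(1)}$ operations.

### 4.1 Solving the reduced problem

**Lemma 4.1** *Assume (2.4). Given the coordinates of $Y\in\mathcal V$, one can compute in $(r\log(n/\eta))^{O(1)}$ operations nodes $\xi_i$ and weights $\omega_i\ge0$ such that $\hat H=\sum_{i=1}^r\omega_iG(\xi_i)$ satisfies*
$$\|\hat H-\tilde PY\|\le5\sqrt\eta\,\|Y\|.$$

**Proof** We may assume $\|Y\|=1$. We minimize $t$ over
$$\mathcal D=\{(y,t):H_r(y)\succ0,\ \|Y-Ay\|<t<3\}.$$
The standard logarithmic barrier of $\mathcal D$ is self-concordant with parameter $\vartheta=r+3$.

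We use the following result [11, Theorem 2.4.1]. Suppose that $\mathcal D$ is bounded, that $z^\circ\in\mathcal D$, and that $z^\circ+\sigma(z^\circ-z)\in\mathcal D$ for all $z\in\mathcal D$. Then the barrier method started at $z^\circ$ minimizes a linear function to within a fraction $\alpha$ of its range on $\mathcal D$ in $O(\sqrt\vartheta\log(\vartheta/(\alpha\sigma)))$ iterations.

For $(y,t)\in\mathcal D$ we have $\|Ay\|<4$. By Theorem 2.1 and (2.1), the weights representing $y$ add up to at most 16. Lemma 2.2 gives $q(x)\ge(3n)^{-2m}(1+x^2)^m$, so $|y_j|\le16(3n)^{2m}$. In particular, $\mathcal D$ is bounded.

Take $z^\circ=(y^\circ,2)$, where $y^\circ_j=\kappa/(j+1)$ and $\kappa=4^{-m}/(4n)$. The weights representing $y^\circ$ add up to $\kappa\int_0^1q\le1/(4n)$. Thus $\|Ay^\circ\|\le1/3$, by (2.1) and Theorem 2.1.

The matrix $H_r(y^\circ)$ is $\kappa$ times the Hilbert matrix, whose least eigenvalue is at least $e^{-O(r)}$. We can therefore choose $\sigma=e^{-O(r\log n)}$, with $\sigma\le1/20$, such that $\sigma H_r(y)\preceq H_r(y^\circ)$ throughout $\mathcal D$. The point $z^\circ+\sigma(z^\circ-z)$ then has a positive definite Hankel block. Its residual norm is at most $4/3+5\sigma$, and its last coordinate lies in $[2-\sigma,2+2\sigma]$. So it belongs to $\mathcal D$.

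Take $\alpha=\eta/3$. After $O(\sqrt r\,(r\log n+\log(1/\eta)))$ iterations, each costing $r^{O(1)}$ operations, we obtain $y$ with $H_r(y)\succ0$ and
$$\|Y-Ay\|\le\|Y-\tilde PY\|+\eta.$$
By (1.2), $\|Ay-\tilde PY\|\le\sqrt{3\eta}$, and so $\|Ay\|\le2$. Apply the construction of Lemma 2.1 to $y$. Theorem 2.1 gives $\|\hat H-Ay\|\le4\eta$, and $\sqrt{3\eta}+4\eta\le5\sqrt\eta$. □

### 4.2 Removing nodes

When $\varepsilon$ is large, the bound on $r$ contains a term $\log n\log\log n$. The next lemma removes it from the rank of the output. It uses the dyadic grouping of [9], together with Carathéodory's theorem to keep the weights nonnegative.

**Lemma 4.2** *Let $H=\sum_{i=1}^s\omega_iG(\xi_i)$ with $\omega_i\ge0$, and let $\nu\ge1$ be an integer. In $(s\nu\log(2n))^{O(1)}$ operations one can find new nonnegative weights, at most $O(\nu\log n)$ of them nonzero, whose sum $H'$ satisfies $\|H-H'\|\le C2^{-\nu}\|H\|$. The constant $C$ is absolute.*

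**Proof** Split the nodes into four groups according to their sign and to whether $|\xi_i|\le1$. Each partial sum lies between $0$ and $H$ in the semidefinite order, so its norm is at most $\|H\|$. The substitutions $x\mapsto-x$ and $x\mapsto1/x$ act on $G$ by orthogonal congruences. It therefore suffices to treat $H=H_n(h)$ with
$$h_l=\sum_iw_i\xi_i^l,\qquad w_i\ge0,\quad\xi_i\in[0,1].$$

Let $J=\lceil\log_2n\rceil$. Put $I_j=[1-2^{-j},1-2^{-j-1})$ for $0\le j<J$, and $I_J=[1-2^{-J},1]$. Let $\mu_j$ be the sum of the $w_i$ in $I_j$. By Carathéodory's elimination, we can reweight the nodes in each $I_j$ so that at most $\nu$ remain and the moments of orders $0,\dots,\nu-1$ are unchanged.

Consider the disc concentric with $I_j$ whose radius is the length of $I_j$. On it, $|z|\le1-2^{-j-2}$ if $j<J$, and $|z|\le1+2^{-J-1}$ if $j=J$. In both cases $|z|^l\le5\exp(-l2^{-j-2})$ for $l\le N$. Cauchy's estimate for the Taylor remainder gives
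$$|h_l-h'_l|\le20\cdot2^{-\nu}\sum_{j=0}^J\mu_j\exp(-l2^{-j-2}).$$
For $j\ge1$ and $x\in I_j$ we have $x\ge\exp(-2^{1-j})$, and hence $x^{\lfloor l/8\rfloor}\ge\exp(-l2^{-j-2})$. It follows that
$$|h_l-h'_l|\le20\cdot2^{-\nu}\big(h_0e^{-l/4}+h_{\lfloor l/8\rfloor}\big).$$
Antidiagonal $l$ has at most $l+1$ entries, and exactly $l+1$ when $l<n$. The claim now follows from $h_0\le\|H\|$ and
$$\sum_{l=0}^N(l+1)h_{\lfloor l/8\rfloor}^2\le64\sum_{l=0}^{n-1}(l+1)h_l^2\le64\|H\|^2.\qquad\square$$

### 4.3 The two algorithms

**Theorem 4.1** *Let $n\ge2$, $0<\varepsilon\le1/2$, $0<\delta\le1$ and $\ell=\log(n/\varepsilon)$. In the model above, each of the following algorithms returns the nodes and nonnegative weights of a matrix $\hat H\in\mathcal K$ of rank $O(\log n\log(1/\varepsilon))$.*

1. *A deterministic algorithm achieves $\|\hat H-H^*\|\le\varepsilon\|F\|$ in $O(n^2+n\ell^2)+\ell^{O(1)}$ operations. The term $n^2$ is absent if $F$ is Hankel and is given by its $2n-1$ values.*
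2. *A randomized algorithm with access to individual entries of $F$ uses $\delta^{-2}\ell^{O(1)}$ operations. With probability at least $9/10$, it achieves*
$$\|\hat H-H^*\|\le\delta\,d(F)+\varepsilon\|F\|.$$

**Proof** Put $\eta=(\varepsilon/44)^2$. By Corollary 3.1(1), we can satisfy (2.4) with $r=O(\ell^2)$.

Both algorithms compute some $Y\in\mathcal V$ and apply Lemma 4.1 to it. Since $\tilde{\mathcal K}\subset\mathcal V$, we have $\tilde PF=\tilde P\Pi F$. By (3.1), the resulting matrix $\hat H_0$ satisfies

$$\|\hat H_0-H^*\|\le\|Y-\Pi F\|+5\sqrt\eta\,(\|Y\|+\|F\|). \tag{4.1}$$

For part 1, take $Y=\Pi F$. The antidiagonal sums of $F$ cost $O(n^2)$ operations, or $O(n)$ for Hankel data. Horner's rule then gives all the products $F\bullet G(x_i)$ in $O(nr)$ operations. The right side of (4.1) is at most $(\varepsilon/2)\|F\|$.

For part 2, we use leverage-score sampling, as in [5, 9]. Let $E_{ij}$ be the matrix units, and put
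$$\pi_{ij}=\|\Pi E_{ij}\|^2/\dim\mathcal V.$$
These numbers add up to 1. They depend only on $i+j$, as a linear combination of $O(r^2)$ geometric sequences and a term supported at $i+j=N$. The length of an antidiagonal is piecewise linear in its index. Hence the cumulative probabilities of the antidiagonals can be evaluated in $\ell^{O(1)}$ operations. We draw an entry from $\pi$ by choosing an antidiagonal by bisection, and then an entry uniformly within it.

For a matrix $X$, let $\hat\Pi X$ be the average of $s$ independent samples of $X_{ij}\Pi E_{ij}/\pi_{ij}$. Then
$$\mathbb E\,\hat\Pi X=\Pi X,\qquad\mathbb E\|\hat\Pi X-\Pi X\|^2\le\frac{\dim\mathcal V}s\|X\|^2.$$
Take $s=\lceil40r/\delta^2\rceil$ and $\theta=\delta^2/20$. Starting from $Y_0=0$, iterate with fresh samples:
$$Y_{l+1}=Y_l+\hat\Pi(F-Y_l).$$
By orthogonality, the errors $e_l=\mathbb E\|Y_l-\Pi F\|^2$ satisfy $e_{l+1}\le\theta(\|F-\Pi F\|^2+e_l)$. Hence
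$$e_T\le2\theta\|F-\Pi F\|^2+2^{-T}\|F\|^2.$$
Choose $T=O(L)$ with $10\cdot2^{-T}\le\eta^2$, and put $Y=Y_T$.

Theorem 3.1 gives $\|F-\Pi F\|\le d(F)+\eta\|F\|$. By Markov's inequality, with probability at least $9/10$,
$$\|Y-\Pi F\|\le\delta\,d(F)+2\eta\|F\|.$$
On this event $\|Y\|\le3\|F\|$, and the right side of (4.1) is at most
$$\delta\,d(F)+22\sqrt\eta\,\|F\|=\delta\,d(F)+(\varepsilon/2)\|F\|.$$
There are $sT$ samples, and each costs $\ell^{O(1)}$ operations.

In both parts, on the successful event, $\|\hat H_0\|\le3\|F\|$. Lemma 4.2 with $\nu=O(L)$ gives the stated rank and adds at most $(\varepsilon/2)\|F\|$ to the error. □

**Corollary 4.1** *Let $F=H+E$, with $H\in\mathcal K$ and $E$ arbitrary. With probability at least $9/10$, the positive semidefinite Hankel output of Theorem 4.1(2) satisfies*
$$\|\hat H-H\|\le(1+\delta+\varepsilon)\|E\|+\varepsilon\|H\|.$$

**Proof** We have $\|H^*-H\|\le\|E\|$, $d(F)\le\|E\|$ and $\|F\|\le\|H\|+\|E\|$. □

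This is Theorem 1 of [9] with an exactly positive semidefinite output, as requested there. It also replaces the unspecified constant in front of $\|E\|$ by $1+\delta+\varepsilon$.

## 5 Conclusions

To accuracy $\varepsilon\|F\|$ in the objective, the Hankel approximation problem of order $n$ reduces to a problem over the Hankel cone of an order polylogarithmic in $n/\varepsilon$. Under (1.3), the least number of variables in an affine formulation is $(8/\pi^2+o(1))L\log(n/L)$, and SQR attains it. Outside this range the reduction and both algorithms remain valid, but we do not determine the optimal size.

The complexity bounds count operations in real arithmetic. The ill-conditioning noted in [3] now concerns Hankel matrices of order $r$ rather than $n$. We have not analysed floating-point stability or carried out numerical experiments.
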